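# A Polynomial Lower Bound for Testing Decision Trees at Inverse-Polylogarithmic Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that testing size-$s$ decision trees under the uniform distribution requires polynomially many queries in $s$ once the distance parameter is any fixed inverse power of $\log s$. For every fixed $\beta\in(0,1]$ and every sufficiently large power of two $s$, an adaptive two-sided tester with $\epsilon=(\log s)^{-\beta}$ must make $s^{\Omega(\beta)}$ queries, even for functions of $2\log s$ variables. The same bound holds for quantum testers and for testing depth $\log s$. This answers, for such $\epsilon$, a question of Diakonikolas et al. [9]. The published lower bounds in this range are polylogarithmic in $s$. We do not obtain a polynomial bound for constant $\epsilon$.

The proof makes a small decision tree act as the prover in a pipelined sum-check protocol. The prover's messages are much longer in total than the depth of the tree, so the tree is made to store them in the order of its queries.

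## 1. Introduction

A decision tree with $s$ leaves reads at most $\log s$ bits of a random input on average. One might therefore hope to check whether a black-box function has such a tree by exploring a few paths, at a cost far below that of learning the tree. In this paper we show that, at inverse-polylogarithmic accuracy, a polynomial number of queries is unavoidable.

An *$\epsilon$-tester* for a class $\mathcal C$ has query access to $f:\{0,1\}^n\to\{0,1\}$. It must accept with probability at least $2/3$ if $f\in\mathcal C$. It must reject with probability at least $2/3$ if $f$ is *$\epsilon$-far* from $\mathcal C$, meaning that every member of $\mathcal C$ differs from $f$ on more than an $\epsilon$ fraction of inputs. Testers may be adaptive.

**Previous work on testing decision trees.** Diakonikolas et al. [9] tested size-$s$ decision trees with $\tilde O(s^4/\epsilon^2)$ queries and proved a lower bound of $\Omega(\log s/\log\log s)$. They asked whether a $\mathrm{poly}(s)$ lower bound holds. The upper bound was improved to $\tilde O(s/\epsilon^2)$ by Chakraborty et al. [8] and to $\tilde O(s/\epsilon)$ by Bshouty [6].

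The lower bound has moved much less. Blais, Brody and Matulef [3] obtained $\Omega(\log s)$ from the hardness of testing parities. A parity of $k$ variables needs $2^k$ leaves, so even Sağlam's tight $\Omega(k\log k)$ bound for parities [15] gains only a factor $\log\log s$. There is also the general bound $\Omega(1/\epsilon)$ [7]. Linear or nearly linear bounds are known in other models, namely for one-sided testers [3] and for distribution-free sample-based testers [4].

Blanc, Lange and Tan [5] showed that $\mathrm{poly}(\log s,1/\epsilon)\cdot\log n$ queries suffice if one need only reject functions far from size $s^{O((\log s)^2/\epsilon^3)}$. They singled out the exponential gap for the unrelaxed problem as open.

**Our Results.** Let $s$ be a large power of two and let $\epsilon\le(\log\log s)^{-3}$. We show that every $\epsilon$-tester for size-$s$ decision trees on $n\ge2\log s$ variables makes at least
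$$s^{\,c\cdot\min\{1,\ \log(1/\epsilon)/\log\log s\}}$$
queries, where $c>0$ is an absolute constant (Theorem 7 and Corollary 8). For example, the query complexity at $\epsilon=(\log s)^{-0.001}$ is $s^{\Theta(1)}$. At that distance, the implicit learning method of [9] is optimal up to a polynomial. It also follows that no tester makes $s^{o(1)}\cdot2^{\mathrm{poly}(1/\epsilon)}$ queries for all $s$ and $\epsilon$.

| Number of queries | Distance | Reference |
|---|---|---|
| $\tilde O(s^4/\epsilon^2)$, $\tilde O(s/\epsilon^2)$, $\tilde O(s/\epsilon)$ | any $\epsilon$ | [9], [8], [6] |
| $\tilde\Omega(\log s)$ | constant $\epsilon$ | [9], [3], [15] |
| $\Omega(1/\epsilon)$ | general $\epsilon$ | [7] |
| $s^{\Omega(\beta)}$, for $s$ a power of two | $\epsilon=(\log s)^{-\beta}$, fixed $\beta\in(0,1]$ | this paper |

*Table 1. Adaptive two-sided testing of size-$s$ decision trees under the uniform distribution.*

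**Our techniques.** We view a decision tree as a player in a game against nature [13]. The hard functions have a small tree if the player can always win. They are far from all small trees if he must lose with noticeable probability. The construction has three parts.

We first design a $T$-round game whose outcome depends on a hidden table, and whose value cannot be estimated without reading $2^{\Omega(T)}$ entries. It is modeled on the sum-check protocol [12], in which a false claim survives from round to round. Sum-check spends $\Theta(\log T)$ random bits per round. Every random bit costs a level of the tree, so this would give depth $T\log T$. We overlap many rounds in a pipeline and connect them by one of Schulman's tree codes [16]. Six random bits per round then suffice.

The player still sends $\Theta(\log T)$ bits per round, which is again too many. The second part removes this cost. The set of variables queried by a tree only grows, so it behaves like a *write-once memory*. Rivest and Shamir [14] showed that such a memory can be rewritten many times, storing a logarithmic number of bits for each cell spent. Overwritten messages cannot be checked, so we retire the current memory at unpredictable moments and check its last contents. The probability of this event determines $\epsilon$.

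Finally, we convert the game into a Boolean function whose depth is linear in the size of the game. We use a quadratic gadget for which the variables that a tree can skip correspond to an independent set in a graph. Its smallest case is the four-bit function of Ambainis [1]. Koch, Strassle and Tan [11] earlier related vertex covers to decision trees, in an NP-hardness proof that uses a specially designed distribution. Our gadget works under the uniform distribution, and it also controls when the tree makes each choice.

## 2. Preliminaries

Logarithms are to base 2, and sums of bits are over $\mathbb F_2$ unless we are counting. The *size* of a decision tree is its number of leaves. We assume that no variable is queried twice on a path, and we identify each node with the subcube of inputs that reach it. Circuits have fan-in two. Recall that the number of ones in a string can be computed by a circuit of linear size.

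**Fact 1.** *A polynomial of degree at most 2 over $\mathbb F_2$ that does not vanish identically on a subcube is nonzero on at least a quarter of it.*

All our games have one player, who knows the rules completely but cannot foresee the random bits. The *loss* of a game is the minimum over strategies of the probability of losing. Randomized strategies do not lower this minimum.

## 3. The construction and an overview of its analysis

In this section we state the three steps as lemmas and derive the main theorem from them. The lemmas are proved in Appendices A, B and C.

### 3.1. Stream games.

**Definition 2.** A *stream game* with parameters $(T,L,W,G)$, where $W$ is a power of two, has $T$ rounds. In round $t$ the player announces $m_t\in\{0,1\}^L$ and then sees a uniform *challenge* $b_t\in\mathbb F_2^6$. *Check $t$* is a circuit with at most $G$ gates that reads the messages $m_{t'}$ with $t-W<t'\le t$. This circuit may depend arbitrarily on $b_1,\dots,b_{t-1}$. The player wins if all checks accept.

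**Lemma 3.** *For every sufficiently large integer $J$ there are parameters $J\le T=O(J)$, $L,W=O(\log J)$ and $G=O(\log^2J)$, distributions $\mathcal T_0,\mathcal T_1$ on tables $\tau$ indexed by $(\mathbb F_2^6)^{T-1}$, and stream games $\Gamma_\tau$ with these parameters, such that:*

1. *Only check $T$ depends on $\tau$, and only through the entry $\tau(b_1,\dots,b_{T-1})$.*
2. *$\mathcal T_0$ and $\mathcal T_1$ have the same marginal on every set of fewer than $2^J$ entries.*
3. *The loss of $\Gamma_\tau$ is $0$ on the support of $\mathcal T_0$, and at least $9/10$ on the support of $\mathcal T_1$.*

### 3.2. Card games.

A stream game fixes the order of play. A decision tree can choose what to look at next, and our second model captures this freedom.

**Definition 4.** A *card game* has $N$ cards arranged in piles. Card $i$ hides an independent uniform *coin* $\xi_i\in\{0,1\}$. In each move the player chooses the top unturned card $i$ of some pile, gives it an irrevocable *mark* $\alpha_i\in\{0,1\}$, and then turns it over to see $\xi_i$. When all cards are turned, he wins if $C_\xi(\alpha)=1$. The *referee* $C_\xi$ is a circuit that may depend arbitrarily on $\xi$. The *size* of the game is $N$ plus the largest number of gates in a referee.

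Writing every message bit on its own card would cost $TL$ cards. The next lemma saves a factor of $\log R$ in this cost, at the price of a factor $O(R)$ in the loss.

**Lemma 5.** *Let $\Gamma$ be a stream game with parameters $(T,L,W,G)$, and let $R\ge2$ be a power of two with $\max\{G,W^2\}\le R\le T$. There is a card game $\Gamma'$ of size $O(T(1+L/\log R))$ such that:*

1. *The piles depend only on the parameters and $R$. The referee $C_\xi$ depends on $\Gamma$ only through the checks along one challenge sequence, which is read from $\xi$ by a rule independent of the checks.*
2. *If $\Gamma$ has loss $0$, then so does $\Gamma'$.*
3. *If $\Gamma$ has loss at least $9/10$, then $\Gamma'$ has loss at least $1/(3R)$.*

### 3.3. From games to Boolean functions.

**Lemma 6.** *There is an absolute constant $K$ with the following property. Given a card game of size at most $S$ and integers $d\ge KS$ and $n\ge2d$, one can define $f:\{0,1\}^n\to\{0,1\}$ such that:*

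1. *The value $f(z)$ depends on the referees only through a single circuit $C_{\xi(z)}$. The map $z\mapsto\xi(z)$ does not depend on the referees.*
2. *If the game has loss $0$, then $f$ has a decision tree of depth at most $d$.*
3. *If the game has loss $\pi$, then every decision tree of size at most $2^d$ differs from $f$ on at least a $\pi/80$ fraction of inputs.*

The idea behind part 3 is that $f$ is far from constant on every leaf of depth less than $d$. An accurate tree of size $2^d$ must therefore make exactly $d$ queries on almost every input. It has no queries to spare, and this forces it to follow the rules of the game.

### 3.4. The main theorem.

**Theorem 7.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large integers $d$. Let $s=2^d$, $n\ge2d$ and $0<\epsilon\le(\log d)^{-3}$, and put*
$$\beta=\min\left\{1,\frac{\log(1/\epsilon)}{\log d}\right\}.$$
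*There are distributions $D_{\rm YES},D_{\rm NO}$ on functions $\{0,1\}^n\to\{0,1\}$ such that:*

- *every function in the support of $D_{\rm YES}$ has a decision tree of depth at most $d$;*
- *every function in the support of $D_{\rm NO}$ is $\epsilon$-far from all decision trees of size at most $s$;*
- *the two distributions have the same marginal on every set of fewer than $s^{c\beta}$ inputs.*

*Proof.* Put $\epsilon'=\max\{\epsilon,d^{-1/2}\}$, so that $\epsilon'\le(\log d)^{-3}$ for large $d$. Let $R$ be the power of two with $1/(500\epsilon')<R\le1/(250\epsilon')$. Let
$$J=\left\lfloor c_1\,d\,\frac{\log R}{\log d}\right\rfloor,$$
where $c_1\le1$ is a small constant. For large $d$ we have $R\le\sqrt d\le J\le d$.

Apply Lemma 3. Both $G$ and $W^2$ are $O(\log^2d)$, while $R>(\log d)^3/500$, so Lemma 5 applies to every $\Gamma_\tau$. The resulting card games have a common size bound $S=O(J\log d/\log R)=O(c_1d)$. Choose $c_1$ so that $KS\le d$, and let $f_\tau$ be the function given by Lemma 6. Draw $\tau$ from $\mathcal T_0$ for $D_{\rm YES}$ and from $\mathcal T_1$ for $D_{\rm NO}$.

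In the first case $f_\tau$ has depth at most $d$. In the second, its distance from every tree of size at most $s$ is at least $1/(240R)>\epsilon$.

By part 1 of the three lemmas, $f_\tau(z)$ depends on at most one entry of $\tau$, whose location is determined by $z$. Hence the marginals agree on every set of fewer than $2^J$ inputs. Finally, for large $d$,
$$\log R\ge\tfrac12\log(1/\epsilon')\ge\tfrac\beta4\log d,$$
and so $J\ge c_1\beta d/5$. ∎

**Corollary 8.** *Under the hypotheses of Theorem 7, every $\epsilon$-tester for size-$s$ decision trees, or for depth-$d$ decision trees, makes at least $s^{c\beta}$ queries. Every quantum tester makes at least $s^{c\beta}/2$ queries.*

*Proof.* Fix the random bits of a classical tester that makes fewer than $s^{c\beta}$ queries. Each transcript occurs exactly when $f$ takes specified values on a specified set of fewer than $s^{c\beta}$ inputs. It therefore has the same probability under both distributions.

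The acceptance probability of a $q$-query quantum algorithm is a polynomial of degree at most $2q$ in the values of $f$ [2]. Its two expectations agree when $2q<s^{c\beta}$. ∎

For fixed $b\ge1$, take $\epsilon=(\log s)^{-1/(2b)}$. Then $2^{(1/\epsilon)^b}=s^{o(1)}$, so Corollary 8 rules out testers with $s^{o(1)}\cdot2^{(1/\epsilon)^b}$ queries.

## 4. Conclusion

The main remaining question is whether a polynomial lower bound holds for constant $\epsilon$. Our argument does not give one. The saving in Lemma 5 is logarithmic in the lifetime of a memory, and the chance of catching a single violation is inversely proportional to that lifetime.

Our constant $c$ is very small. It would be interesting to know whether the true exponent at $\epsilon=1/\mathrm{polylog}(s)$ is 1.

## A. Proof of Lemma 3

### A.1. A tree code.

We use a linear form of Schulman's tree codes [16], and include the usual random convolution argument for its existence.

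**Lemma 9.** *There are $g_0,g_1,\ldots\in\mathbb F_2^6$ such that, for every $k\ge1$ and all bits $a_0,\dots,a_{k-1}$ with $a_0=1$, at least $k/2$ of the vectors*
$$\sum_{i\le u}a_i\,g_{u-i}\qquad(0\le u<k)$$
*are nonzero.*

*Proof.* Choose the $g_i$ independently and uniformly. For fixed $a$, the $u$-th vector is $g_u$ plus a function of $g_0,\dots,g_{u-1}$. The $k$ vectors are therefore independent and uniform. More than $k/2$ of them vanish with probability at most $2^k2^{-3k}$. The total failure probability is at most $\sum_{k\ge1}2^{k-1}2^{-2k}=1/2$. ∎

### A.2. The tables and the game.

Set
$$\ell=100\lceil\log J\rceil,\qquad T=16J+\ell+1,\qquad I_j=\{16j,\dots,16j+\ell\}.$$
Suppose we are given a bit $\sigma$, challenges $b_1,\dots,b_{T-1}$, and *masks* $\mu_{j,t}\in\mathbb F_2$ for $1\le j\le J$ and $t\in I_j$. Define an array $e$ with rows $0,\dots,J$ and times $0,\dots,T-1$ by $e_{0,0}=\sigma$ and
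$$e_{j,t}=\mu_{j,t}+\Big\langle b_t,\ \sum_{u<t}e_{j-1,u}\,g_{t-1-u}\Big\rangle\qquad(1\le j\le J,\ t\in I_j).\tag{1}$$
All other entries are zero. For fixed challenges, $e$ is linear in $(\sigma,\mu)$.

To draw $\tau$ from $\mathcal T_\sigma$, choose an independent uniform bit $\mu_{j,t}(b_1,\dots,b_{t-1})$ for each $j$, each $t\in I_j$ and each prefix. Let $\tau(b_1,\dots,b_{T-1})$ be row $J$ of the resulting array.

In $\Gamma_\tau$ the player must produce an array with $\sigma=0$ whose last row agrees with the table. Message $m_t$ lists his masks for time $t$ and his entries $e_{j,t-1}$ for those $j\ge1$ with $t-1\in I_j$. Check $t$ verifies the instances of (1) at time $t-1$, taking row 0 to be zero. Check $T$ also compares row $J$ with $\tau(b_1,\dots,b_{T-1})$.

Each time lies in $O(\ell)$ of the intervals $I_j$, so we may take $L=O(\ell)$. Each check reads at most the last $\ell+17$ messages. It consists of $O(\ell)$ linear equations with $O(\ell)$ terms each. Hence we may take $W=O(\ell)$ and $G=O(\ell^2)$.

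This proves part 1. If $\tau$ is in the support of $\mathcal T_0$, the player always wins by using the masks that generated $\tau$.

### A.3. Few entries reveal nothing.

Let $X$ be a set of fewer than $2^J$ challenge sequences. For each prefix $(b_1,\dots,b_{t-1})$, let $b_t^*$ be a next symbol with the most extensions in $X$. Call step $t$ of a sequence *light* if $b_t\ne b_t^*$. A light step at least halves the number of extensions in $X$, so each sequence in $X$ has fewer than $J$ light steps.

We define masks $\nu$, and the array $\delta$ that they generate from $\sigma=1$, by induction on time:
$$\nu_{j,t}=\Big\langle b_t^*,\ \sum_{u<t}\delta_{j-1,u}\,g_{t-1-u}\Big\rangle.$$
This mask depends only on $b_1,\dots,b_{t-1}$. At a step that is not light, all new entries of $\delta$ are zero. At a light step, $\delta_{j,t}$ can be nonzero only if row $j-1$ already had a nonzero entry. Thus the highest nonzero row rises by at most one per light step, and row $J$ of $\delta$ vanishes for every sequence in $X$.

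By linearity, $(0,\mu)$ and $(1,\mu+\nu)$ generate tables that agree on $X$. The masks $\nu$ do not depend on $\mu$, so $\mu+\nu$ is uniform. This proves part 2.

### A.4. A false claim survives.

Fix $\tau$ in the support of $\mathcal T_1$, masks that generate it, and a deterministic strategy. We may assume that the player's entries satisfy (1) for his masks, since otherwise he loses.

Let $\delta$ be the difference between the true array and the player's array, and let $\nu$ be the difference between the masks. Then $\delta_{0,0}=1$, and for $0\le j<J$ and $t\in I_{j+1}$,
$$\delta_{j+1,t}=\nu_{j+1,t}+\langle b_t,c_{j,t}\rangle,\qquad\text{where}\quad c_{j,t}=\sum_{u<t}\delta_{j,u}\,g_{t-1-u}.$$
Both $\nu_{j+1,t}$ and $c_{j,t}$ are determined before $b_t$ is drawn.

Let $F(t)$ be the highest row of $\delta$ with a nonzero entry at some time $\le t$. The player loses if $F(T-1)=J$.

Call time $t$ a *trial* if $j=F(t-1)$ satisfies $j<J$, $t\in I_{j+1}$ and $c_{j,t}\ne0$. The trial *succeeds* if $\delta_{j+1,t}=1$. Whether $t$ is a trial is determined by the past. Given the past, a trial succeeds with probability $1/2$, and every success increases $F$.

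**Claim 10.** *If $F(T-1)<J$, then some interval of $k>\ell$ consecutive times contains at least $k/4$ trials and fewer than $k/16$ successes.*

*Proof.* Define the *lag* at time $t$ to be $t-16F(t)$. It is nonnegative, starts at 0, and increases by at most 1 per step. At time $T-1$ it is at least $\ell+16$. Let $t^*$ be the first time at which it equals $\ell+16$.

Call time 0, and each time at which $F$ increases, a *jump*. Let $t_0\le t^*$ be the last jump at which the lag is less than 16. The interval $(t_0,t^*]$ has length
$$k>16\big(F(t^*)-F(t_0)\big)+\ell.$$
It therefore has $k>\ell$ and contains fewer than $k/16$ successes.

Cut the interval at the jumps into pieces $(t',t'']$. Throughout such a piece, $F(t-1)$ equals $j=F(t')$, and the first nonzero entry of row $j$ is at time $t'$. By Lemma 9, $c_{j,t}\ne0$ for at least half of the times in the piece.

It remains to see that these times lie in $I_{j+1}$. By the choice of $t^*$, they are all at most $16(j+1)+\ell$. In the first piece, fewer than 16 of them precede $I_{j+1}$. In every other piece none do, because the lag at $t'$ is at least 16. So there are at least $k/2-16\ge k/4$ trials. ∎

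Fix an interval of length $k$. The outcomes of successive trials from its start are independent fair bits; if the trials run out, we extend the sequence with fresh bits. By Hoeffding's inequality, the first $\lceil k/4\rceil$ outcomes include fewer than $k/16$ successes with probability at most $\exp(-k/32)$. A union bound over intervals gives
$$\Pr[F(T-1)<J]\le T^2\exp(-\ell/32)\le T^2J^{-4}\le1/10$$
for large $J$. This proves part 3. ∎

## B. Proof of Lemma 5

### B.1. Registers.

Put $\lambda=\log(R/W)+1$ and $r=\lceil L/\lambda\rceil$. Since $R\ge W^2$, we have $\lambda\ge\frac12\log R$.

A *pool* consists of $2^{\lambda+1}$ cards indexed by $(a,u)\in\{0,1\}\times\mathbb F_2^\lambda$, each in a pile of its own. Its *content* is the sum of $u$ over the cards marked 1 so far. This is a variant of the linear write-once code of Rivest and Shamir [14].

To add a vector $\Delta$, possibly zero, to the content, find $u$ such that $(0,u)$ and $(1,u+\Delta)$ are both unturned, and mark both with 1. Each earlier update excludes at most two values of $u$. A pool therefore supports $2^{\lambda-1}=R/W$ updates.

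A *register* consists of $r$ pools. We associate three quantities with it:

- Its *content* is the first $L$ bits of the concatenated contents of its pools.
- Its *weight* is the number of its cards marked 1.
- Its *seal* is the sum modulo 2 of the coins of those cards.

A *write* updates every pool once. It can set the content to any desired value, and it raises the weight by exactly $2r$.

### B.2. The game.

There are $E=\lceil30T/R\rceil$ *epochs*. Each has its own $W$ registers, indexed by residues modulo $W$. There is one further pile, the *clock*, with $80T+\log R+6$ cards.

The coins of the clock determine a schedule of rounds. Each round uses the next clock cards as follows.

1. It uses cards until either a coin 0 appears or $\log R$ coins 1 have appeared. In the latter case, which has probability $1/R$, we say that the *alarm rings*.
2. It uses six more cards. In round $t$, their coins form $b_t$.

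An epoch ends after a round in which the alarm rings, or after its $R$-th round. The schedule stops after round $T$. It stops earlier if, between rounds, fewer than $\log R+6$ clock cards remain or all epochs have ended. The last scheduled round also ends its epoch.

Without the limits on cards and epochs, $T$ rounds would use at most $8T$ clock cards in expectation. They would use at most $2T/R+1\le3T/R$ epochs in expectation. By Markov's inequality,
$$\Pr[\text{all $T$ rounds are scheduled}]\ge4/5.\tag{2}$$

Let $\mathrm{reg}(t)$ be the register with index $t\bmod W$ in the epoch of round $t$. Let $k_t\le R/W$ be the number of rounds up to and including $t$ that use this register. Both are determined before round $t$ begins.

Call round $t$ *final* if no later round uses $\mathrm{reg}(t)$. If $t$ ends an epoch, then every round $t'$ with $t-W<t'\le t$ is final, since the next round with the same residue comes after $t$.

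The referee accepts if both of the following hold at the end of play.

- **(a)** For every final round $t$, the weight of $\mathrm{reg}(t)$ is $2rk_t$, and its seal equals the mark on the first clock card of round $t$.
- **(b)** For every round $t$ that ends an epoch, check $t$ of $\Gamma$ accepts when each $m_{t'}$ is taken to be the content of $\mathrm{reg}(t')$.

The registers contain $EWr2^{\lambda+1}=O(Tr)$ cards. Since the coins are hard-wired into the referee, weights and seals can be checked in linear size.

Contents can also be computed in linear size. Given bits indexed by $u\in\mathbb F_2^\lambda$, the first coordinate of the content is the parity of the half with $u_1=1$. For the other coordinates, add the two halves and recurse.

The checks in (b) use at most $EG=O(T)$ gates. So the game has size $O(Tr)=O(T(1+L/\log R))$, and part 1 holds by construction.

### B.3. Completeness.

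The player follows a strategy that always wins $\Gamma$. Before round $t$ he writes $m_t$ to $\mathrm{reg}(t)$. He then knows its seal, and uses it to mark the first clock card of the round. He marks all other clock cards with 0. When the schedule stops, he marks all remaining cards with 0. Conditions (a) and (b) hold, which proves part 2.

### B.4. Soundness.

Fix any strategy for $\Gamma'$. It may turn register cards at any time. Let *moment $t$* be the instant at which the first clock card of round $t$ has been marked but not yet turned. Define $m_t$ to be the content of $\mathrm{reg}(t)$ at that moment.

Call moment $t$ *bad* if the weight of $\mathrm{reg}(t)$ is not $2rk_t$ at that moment, or if check $t$ rejects the messages just defined. This event is determined by the history up to moment $t$.

The messages $m_t$ define a randomized strategy for $\Gamma$. It simulates $\Gamma'$, announces $m_t$ at moment $t$, and uses the challenge it receives as the six challenge coins of that round. It generates all other coins itself, and plays arbitrarily if the schedule stops early. This strategy fails a check with probability at least $9/10$. By (2), a bad moment occurs with probability at least $7/10$.

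Condition on the history up to the first bad moment $t$. The alarm rings in round $t$ with probability $1/R$. Condition further on all the clock coins, and suppose that it does ring. Then $t$ ends an epoch, and all rounds in $(t-W,t]$ are final. There are three cases.

*The weight at moment $t$ exceeds $2rk_t$.* Weights never decrease, so (a) fails.

*The weight is less than $2rk_t$.* To win, the player must later mark a card that brings the weight to exactly $2rk_t$, and must mark no further card of this register with 1. He has already announced the seal, and he must mark that card before seeing its coin. So (a) fails with probability at least $1/2$.

*The weight is correct and check $t$ rejects.* No earlier moment was bad. Hence, for every round $t'\in(t-W,t]$, the register $\mathrm{reg}(t')$ already had its required final weight at moment $t'$. If the player marks another of its cards with 1, then (a) fails. If he does this for none of these registers, their final contents are the messages $m_{t'}$, and (b) fails.

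The player therefore loses with probability at least $\frac7{10}\cdot\frac1R\cdot\frac12>\frac1{3R}$. ∎

## C. Proof of Lemma 6

### C.1. The graphs.

By a fixed rule, convert each circuit $C_\xi$ to a 3-CNF formula $\Phi_\xi$ in $\alpha$ and auxiliary variables, so that $C_\xi(\alpha)=1$ exactly when $\Phi_\xi(\alpha,\cdot)$ is satisfiable. We allow repeated literals within a clause.

We can ensure that each variable occurs at most four times. To do so, give each occurrence its own copy of the variable, with the original as one of the copies, and link the copies by a cycle of clauses $(\neg a\vee b\vee b)$. After padding with clauses on fresh variables, every $\Phi_\xi$ has exactly $M$ clauses, where $M=O(S)$ depends only on $S$.

We now use the standard reduction to independent set [10]. The graph $H_\xi$ has two vertices $(i,0),(i,1)$ for each card $i$, labeled $\neg\alpha_i$ and $\alpha_i$. It has a triangle for each clause, labeled by the three literals. Any two vertices with complementary labels are adjacent.

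The vertex set $V$ has size $2N+3M$ and does not depend on $\xi$. All degrees are at most 6. Since $V$ is partitioned into $N+M$ cliques, every independent set has size at most $N+M$. Moreover,
$$C_\xi(\alpha)=1\iff H_\xi\text{ has an independent set of size }N+M\text{ containing every }(i,\alpha_i).\tag{3}$$

Give each vertex six *ports*. By a fixed rule, assign to each edge one port at each of its ends, using no port twice. The edge between $(i,0)$ and $(i,1)$ always uses port 1 at both ends.

### C.2. The function.

Each vertex $p$ has a *block* of 64 variables $v_{p,\gamma}$, indexed by $\gamma\in\{0,1\}^6$. Put
$$U_p=\sum_\gamma v_{p,\gamma},\qquad P_{p,a}=\sum_\gamma\gamma_a\,v_{p,\gamma}\quad(1\le a\le6).$$
For each $\xi$ we form a list of $D=6|V|$ polynomials $h^\xi_1,\dots,h^\xi_D$. It contains:

- $U_pU_q+P_{p,a}+P_{q,a'}$ for each edge $pq$ of $H_\xi$, where $a$ and $a'$ are its ports at $p$ and $q$;
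- $P_{p,a}$ for each unused port $a$ of each vertex $p$;
- zero polynomials as padding.

For $i\le N$, the $i$-th polynomial is that of the edge between $(i,0)$ and $(i,1)$. It does not depend on $\xi$, and we call it $h_i$.

Each card $i$ also has two variables $y_{i,0},y_{i,1}$. We call the $v$'s and $y$'s the *core* variables. They define an *address* $A_i$ and a coin $\xi_i$ for each card, proceeding down each pile:
$$A_i=h_i(v)+\xi_{i^-},\qquad\xi_i=y_{i,A_i}.$$
Here $i^-$ is the card directly above $i$, and $\xi_{i^-}=0$ if there is none. The *record* of an input is the string
$$x=\big(h^\xi_1(v),\dots,h^\xi_D(v),\ \xi_1,\dots,\xi_N\big)\in\{0,1\}^{D+N}.$$

Set $B=128\cdot44$ and $d_0=64|V|-M$. Choose $K$ so that $d_0+B(D+N)\le KS$. For each $t\le D+N$, introduce two groups $w_{t,0},w_{t,1}$ of $B$ fresh variables each. Introduce one more group $w_0$ of $d-d_0-B(D+N)$ fresh variables. Writing $\oplus w$ for the parity of a group, define
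$$f=(\oplus w_0)+\sum_{t=1}^{D+N}(\oplus w_{t,x_t}).$$
This uses at most $2d$ variables, and any further variables are ignored. The coins $\xi$ are computed without reference to the referees, and the rest of the computation uses only $C_\xi$. This proves part 1.

### C.3. Completeness.

Suppose that $I$ is an independent set of $H_\xi$. We first show how to evaluate the whole list while leaving one variable unread in each block of $I$.

Blocks outside $I$ are read completely. For an edge $pq$ with $q\in I$ we have $p\notin I$, and the polynomial of the edge equals
$$P_{p,a}+\sum_\gamma(U_p+\gamma_{a'})\,v_{q,\gamma}.$$
After reading block $p$, we therefore need only those $v_{q,\gamma}$ with $\gamma_{a'}\ne U_p$. For an unused port $a'$ of $q$, we need only those with $\gamma_{a'}=1$.

Define $\gamma^*_{a'}$ to be $U_p$ if port $a'$ of $q$ leads to $p$, and 0 if the port is unused. Then $v_{q,\gamma^*}$ is never read.

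Now let the tree simulate a strategy that always wins. When the player marks card $i$ with $\alpha_i$, the tree places $(i,\alpha_i)$ in $I$ and evaluates $h_i$ as above. It then knows $A_i$, queries $y_{i,A_i}$, and gives the answer to the player as the coin.

When the game ends, (3) extends $I$ to an independent set of size $N+M$. The tree evaluates the rest of the list. It has now read at most $64|V|-(N+M)+N=d_0$ core variables and knows $x$. Finally it reads $w_0$ and the groups $w_{t,x_t}$. Its depth is at most $d$, which proves part 2.

### C.4. Accurate leaves.

Fix a string $x$, and let $\xi$ be its last $N$ bits. An input has record $x$ exactly when it satisfies the following *equations of $x$*:
$$h^\xi_t(v)=x_t\quad(t\le D),\qquad y_{i,\,x_i+\xi_{i^-}}=\xi_i\quad(i\le N).$$
Each equation has degree at most 2 and involves at most 128 variables. Each block occurs in six equations, so an equation shares variables with at most 10 others.

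**Lemma 11.** *Suppose that the record is constant on a subcube. Then the subcube fixes at least $d_0$ core variables. If it fixes exactly $d_0$, then the only fixed $y$'s are the $y_{i,A_i}$, and the blocks containing a free variable form an independent set of size $N+M$ in $H_\xi$.*

*Proof.* All equations of the record hold identically on the subcube. In particular, the $N$ variables $y_{i,A_i}$ are fixed.

Suppose that two variables $v_{p,\gamma},v_{p,\gamma'}$ of one block are free, and choose $a$ with $\gamma_a\ne\gamma'_a$. Flipping both preserves $U_p$ and changes $P_{p,a}$. This changes the polynomial that uses port $a$ of $p$, a contradiction. So each block has at most one free variable.

Suppose that adjacent blocks $p,q$ have free variables $v_{p,\gamma},v_{q,\gamma'}$. Their product has coefficient 1 in the restricted polynomial of the edge $pq$, which is then not constant. So the blocks with a free variable form an independent set, and there are at most $N+M$ of them. Both assertions follow by counting. ∎

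Call a string $x$ *readable* on a subcube if the subcube fixes all of $w_0$ and all the groups $w_{t,x_t}$. Call a leaf *perfect* if it has depth $d$, its record is constant, and that record is readable. A perfect leaf fixes at most $d_0$ core variables, so the equality case of Lemma 11 applies to it.

**Lemma 12.** *If a leaf of depth at most $d$ is not perfect, then $f$ takes each value on at least $1/8$ of it.*

*Proof.* Condition on the core variables. If the record is not readable, then $f$ is unbiased. It therefore suffices to show that the record is readable with probability at most $3/4$.

We may assume that some string is readable. Let $j$ be the number of indices $t$ for which both $w_{t,0}$ and $w_{t,1}$ are fully fixed. There are exactly $2^j$ readable strings, and the leaf fixes at most $d_0-Bj$ core variables.

Consider a readable $x$ that occurs as a record in the leaf. Let $u$ be the number of its equations that do not hold identically there. If $u=0$, then the record is constant, Lemma 11 forces the depth to be $d$, and the leaf is perfect. So $u\ge1$.

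Choose a point of the leaf with record $x$, and fix the variables of those $u$ equations according to it. The record becomes constant, so Lemma 11 gives $128u\ge Bj$. That is, $u\ge44j$.

Among the $u$ equations we can greedily choose $\lceil u/11\rceil\ge\max\{1,4j\}$ with pairwise disjoint variables. They hold independently, and by Fact 1 each holds with probability at most $3/4$. Summing over the readable strings, the probability of a readable record is at most
$$2^j(3/4)^{\max\{1,4j\}}\le3/4.\qquad∎$$

### C.5. Soundness.

**Lemma 13.** *If the card game has loss $\pi$, then in every decision tree a uniform input reaches an imperfect leaf with probability at least $\pi/5$.*

*Proof.* Call a query to $y_{i,a}$ *proper* if $A_i$ is identically $a$ at the current node, and a *foul* otherwise. Consider a node reached without a foul. Say that card $i$ is *turned* there if one of its two variables has been queried. The coin of a turned card is constant at the node, and both variables of an unturned card are free.

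If $i^-$ exists and is unturned, then $\xi_{i^-}$ is uniform given $v$, so $A_i$ is uniform. Otherwise $A_i$ equals $h_i$ plus a constant. This has two consequences.

First, given that the first foul is a query to $y_{i,a}$ at this node, we have $A_i\ne a$ with probability at least $1/4$, by Fact 1. In that event the leaf reached is not perfect, by Lemma 11. Hence
$$\Pr[\text{foul}]\le4\Pr[\text{imperfect leaf}].\tag{4}$$

Second, a proper query to $y_{i,a}$ is possible only if $i$ is the top unturned card of its pile and $h_i$ is constant. If $h_i$ is constant, then at least one of the blocks $(i,0),(i,1)$ is fully fixed, as in the proof of Lemma 11.

We can thus use the tree to play the game. The player answers queries to variables other than the $y$'s with private random bits. At a proper query to $y_{i,a}$, he chooses $\alpha_i$ so that block $(i,1-\alpha_i)$ is fully fixed. He marks card $i$ with $\alpha_i$, turns it, and answers the query with its coin. At a foul or a leaf, he finishes the game arbitrarily. All the answers are independent uniform bits, so the simulated path has the correct distribution.

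Suppose that a perfect leaf is reached without a foul. Then every card has been turned, and the coins of the game are those in the record. By Lemma 11, the blocks with a free variable form an independent set of size $N+M$. This set contains one of $(i,0),(i,1)$ for each $i$, and it cannot contain $(i,1-\alpha_i)$. By (3), the player wins.

Combining this with (4),
$$\pi\le\Pr[\text{foul}]+\Pr[\text{imperfect leaf}]\le5\Pr[\text{imperfect leaf}].\qquad∎$$

We can now prove part 3 of Lemma 6. Take a tree with at most $2^d$ leaves. Let $q_>$ be the probability of reaching a leaf of depth greater than $d$. Let $q_\le$ be the probability of reaching an imperfect leaf of depth at most $d$.

The number of leaves equals the expectation of $2^{\mathrm{depth}}$ on a uniform input. Counting only the perfect leaves and those deeper than $d$, we get
$$2^d\ \ge\ 2^d(1-q_\le-q_>)+2^{d+1}q_>.$$
Hence $q_\le\ge q_>$. Lemma 13 gives $q_\le+q_>\ge\pi/5$, so $q_\le\ge\pi/10$. By Lemma 12, the tree differs from $f$ with probability at least $q_\le/8\ge\pi/80$. ∎
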